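# A short proof of the Gaussian limit for integral curves estimated from noisy diffusion tensor data

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Carmichael and Sakhanenko (2016) gives a Gaussian process limit for the estimated integral curve of the leading eigenvector of a tensor field. This paper gives a short proof in every dimension $d\ge2$ under the conditions of that theorem. These are a uniform random design, a $C^2$ field with a simple leading eigenvalue along a curve that does not cross itself, four noise moments, a continuous kernel that is $C^2$ on its bounded support, and a bandwidth with $nh_n^{d+3}\to\beta>0$. The smoothed field is studied only in a tube whose radius has the order of the final error. There, first and second moments suffice to linearize the equation, so neither uniform convergence of the gradient nor preliminary consistency of the curve is needed. A single bound on the integrated kernel then gives both asymptotic normality and tightness.

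## 1 Introduction

Let $M$ be an unknown field of symmetric $d\times d$ matrices on a bounded set $G\subset\mathbb R^d$, $d\ge 2$, and let $v(M)$ denote a unit leading eigenvector. From noisy linear measurements of $M$ at $n$ random points, one wants to recover the solution of

$$x'(t)=v(M(x(t))),\qquad t\in[0,T],\qquad x(0)=a. \tag{1}$$

In diffusion tensor imaging, $M$ describes the local diffusion of water and $x$ models a nerve fiber. Carmichael and Sakhanenko (2016), cited below as CS, smooth the data with a kernel of bandwidth $h$ and solve (1) with the smoothed field. Their Theorem 1 says that the error of the resulting curve, multiplied by $r=\sqrt{nh^{d-1}}$, converges weakly to a Gaussian process. Their confidence ellipsoids and connectivity tests rest on this result.

The proof in CS follows Koltchinskii et al. (2007), who treated a directly observed vector field. It starts from uniform convergence of the smoothed field and its gradient. Consistency of the curve is deduced, and the error is approximated by a linear process. Fourth moments of that process are computed from integrals of products of four kernels, and a further argument gives equicontinuity.

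Recent work on related models also relies on uniform convergence. Arias-Castro and Qiao (2026) obtain it from bounds for VC classes when they study gradient lines of a density. Chang et al. (2026) work on manifolds with sub-Gaussian noise. Oh and Sakhanenko (2026) treat several curves jointly and assume $4+\nu$ moments, with $\nu$ depending on the dimension.

The proof given here covers the full theorem of CS, under conditions (A1)–(A8) of Sect. 4. It rests on two observations.

1. The estimated curve has to be followed only while it is within $O(1/r)$ of the true one. The bandwidth condition gives $r\asymp h^{-2}$, and the triangle inequality bounds the local Hessian of the smoothed field by $O(h^{-2})$ in mean. On a ball of radius $O(1/r)$, the gradient is therefore controlled by its values at a number of points that does not grow with $n$.
2. The kernel integrated along an arc of length $\ell$ has mass $O(\ell)$ and height $O(h^{-d}\min(h,\ell))$. These two bounds give Lyapunov's condition and Kolmogorov's tightness criterion at once.

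Sections 2–4 set out the model, the estimator and the conditions. Section 5 states the results, Sect. 6 compares the argument with earlier ones, and Sect. 7 discusses its scope. Complete proofs are in the Appendix.

## 2 Notation and framework

A star denotes transposition, $|\cdot|$ is the Euclidean norm of an array, and $\|\cdot\|$ is the supremum norm on $[0,T]$. A symmetric $d\times d$ matrix is identified with the column of its $d_0=d(d+1)/2$ upper triangular entries. The observations are the $N\times m$ matrices

$$Y(X_j)=BM(X_j)I_m^*+\Sigma^{1/2}(X_j)\Xi_j,\qquad j=1,\dots,n,$$

where $B$ is a known $N\times d_0$ matrix, $I_m=(1,\dots,1)^*\in\mathbb R^m$, and $\Xi_j$ is noise.

A unit eigenvector is determined only up to sign. The direction $x'(0)$ is given, and along any curve the sign is chosen continuously. Note that $|x'(t)|=1$.

## 3 Estimation procedure

The least squares estimate of $M(X_j)$ is

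$$W_j=\frac1m(B^*B)^{-1}B^*Y(X_j)I_m=M(X_j)+\Gamma_j,\qquad \Gamma_j=\frac1m(B^*B)^{-1}B^*\Sigma^{1/2}(X_j)\Xi_jI_m .$$

Write $h=h_n$ and $K_h(y)=h^{-d}K(y/h)$. The estimator of CS smooths the $W_j$, takes leading eigenvectors, and integrates:

$$\hat M_n(y)=\frac1n\sum_{j=1}^nK_h(y-X_j)W_j,$$

$$\hat X_n'(t)=v(\hat M_n(\hat X_n(t))),\qquad \hat X_n(0)=a. \tag{2}$$

The initial direction is the one at an acute angle to $x'(0)$. If (2) has no solution on $[0,T]$ along which the leading eigenvalue is simple, put $\hat X_n\equiv a$. The proof shows that this happens with probability tending to zero.

## 4 Foundations for main results

The conditions are numbered as in CS.

- **(A1)** $G$ is bounded and open, with Lebesgue measure 1, and $M$ is twice continuously differentiable on $G$.
- **(A2)** The solution of (1) stays in $G$, and the largest eigenvalue of $M(x(t))$ is simple for every $t\in[0,T]$.
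- **(A3)** The curve $x$ is one-to-one on $(0,T)$.
- **(A4)** The $X_j$ are independent and uniform on $G$.
- **(A5)** $B^*B$ is invertible, and $\Sigma$ is a continuous field of positive definite matrices on $G$.
- **(A6)** The columns of the matrices $\Xi_j$ are i.i.d. and independent of the locations. They have mean zero, identity covariance and finite fourth moments.
- **(A7)** $K$ is continuous and nonnegative. Its support is bounded, and it is twice continuously differentiable there. Also $\int K=1$ and $\int zK(z)\,dz=0$.
- **(A8)** $nh^{d+3}\to\beta\in(0,\infty)$.

Conditions (A1) and (A2) keep only the part of the corresponding conditions in CS that is used here. Positive definiteness of $M$, simplicity of its other eigenvalues, and the moment condition that CS put on $\Sigma(X_1)$ are not needed. Condition (A3) permits a closed orbit, $x(T)=x(0)$.

Continuity of $K$ is implicit in CS, who differentiate $\hat M_n$ on all of $\mathbb R^d$. The main argument below uses the usual reading of (A7), namely $K\in C^2(\mathbb R^d)$. The last part of the Appendix covers kernels that are not smooth across the boundary of their support, such as the Epanechnikov kernel.

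By (A4)–(A6), the pairs $(X_j,W_j)$ are i.i.d., $\mathbb E(W_1\mid X_1=y)=M(y)$, and

$$S(y):=\mathbb E(W_1W_1^*\mid X_1=y)=M(y)M(y)^*+\Sigma_\Gamma(y),\qquad \Sigma_\Gamma=\frac1m(B^*B)^{-1}B^*\Sigma B(B^*B)^{-1}.$$

The $d_0\times d_0$ field $S$ is continuous. Fix a compact neighborhood $Q\subset G$ of the curve. Since $\mathbb E(|W_1|^4\mid X_1=y)$ is bounded on $Q$, there is a constant $c$ such that

$$\mathbb E\big(|f(X_1)|\,|W_1|\big)^p\le c\int|f|^p,\qquad 1\le p\le4, \tag{3}$$

for every measurable $f$ that vanishes outside $Q$.

Besides basic facts on ODEs and weak convergence, three classical results are used.

*Smoothness of eigenvectors.* A simple eigenvalue of a symmetric matrix and its unit eigenvector extend to $C^\infty$ functions near that matrix (Magnus 1985, Theorem 1). By compactness of $[0,T]$, there is thus $\rho>0$ with the following property. For all $t$ and all symmetric $\Delta$ with $|\Delta|<\rho$, the leading eigenvalue of $M(x(t))+\Delta$ is simple, one of its unit eigenvectors is at an acute angle to $x'(t)$, and this eigenvector satisfies

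$$|v(M(x(t))+\Delta)-x'(t)-J(t)\Delta|\le c|\Delta|^2. \tag{4}$$

Here $J(t)$ is the differential of $v$ at $M(x(t))$, a $d\times d_0$ matrix continuous in $t$. CS write it as $\nabla v(M(x(t)))$ or $\tilde\nabla v(M(x(t)))H$, where $H$ counts off-diagonal entries twice. Their explicit formula (9) already includes this doubling and gives the entries of $J(t)$.

*Lyapunov's theorem.* For each $n$, let $\eta_1,\dots,\eta_n$ be i.i.d. centered vectors of a fixed dimension. If $n\operatorname{Cov}\eta_1\to\Lambda$ and $n\mathbb E|\eta_1|^4\to0$, then $\sum_j\eta_j$ converges in law to $N(0,\Lambda)$.

*Kolmogorov's criterion.* Continuous processes with $\zeta_n(0)=0$ and $\mathbb E|\zeta_n(t)-\zeta_n(u)|^4\le c|t-u|^2$ for all $n,t,u$ are tight in $C([0,T],\mathbb R^d)$ (Billingsley 1968, Theorem 12.3).

## 5 Main results

Put $r=\sqrt{nh^{d-1}}$, $D_n=\hat M_n-M$ and $A(t)=J(t)\nabla M(x(t))$. For $s,t\in[0,T]$, let $U(t,s)$ solve $\partial_tU(t,s)=A(t)U(t,s)$ with $U(s,s)$ equal to the identity. Define

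$$b(y)=\frac{\sqrt\beta}2\int K(z)\langle\nabla^2M(y)z,z\rangle\,dz,\qquad \psi(u)=\int_{\mathbb R}\int_{\mathbb R^d}K(z)K(z+\tau u)\,dz\,d\tau .$$

The first lemma is the usual computation of bias and variance at a point.

**Lemma 1** *Assume (A1)–(A8). Uniformly over points $y$ within distance $h$ of the curve,*

$$r\,\mathbb ED_n(y)=b(y)+o(1),\qquad \mathbb E|D_n(y)|^2=O(h^3),\qquad \mathbb E|\nabla D_n(y)|^2=O(h).$$

The next two lemmas carry out the two observations of the Introduction.

**Lemma 2** *Assume (A1)–(A8) and fix $L>0$. Let $\mathcal B_t$ be the open ball with center $x(t)$ and radius $L/r$, and let $g_n(t)=\sup_{\mathcal B_t}|\nabla D_n|$. Then $\sup_{t\in[0,T]}\mathbb Eg_n(t)\to0$.*

**Lemma 3** *Assume (A1)–(A8). The processes*

$$Z_n(t)=r\int_0^tU(t,s)J(s)D_n(x(s))\,ds$$

*converge weakly in $C([0,T],\mathbb R^d)$ to the Gaussian process $\mathcal G$ with mean and covariance*

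$$\mu_\beta(t)=\int_0^tU(t,s)J(s)b(x(s))\,ds,$$

$$C(t_1,t_2)=\int_0^{t_1\wedge t_2}\psi(x'(s))\,U(t_1,s)J(s)S(x(s))J(s)^*U(t_2,s)^*\,ds .$$

These are the mean and covariance in Theorem 1 of CS, which reads as follows.

**Theorem 1** (Carmichael and Sakhanenko 2016) *Assume (A1)–(A8). Then $\sqrt{nh^{d-1}}\,(\hat X_n-x)$ converges weakly in $C([0,T],\mathbb R^d)$ to $\mathcal G$.*

*Sketch of proof* As long as $\hat X_n(t)\in\mathcal B_t$, Lemmas 1 and 2 show that $r(\hat X_n-x)$ solves the same linear equation as $Z_n$, up to a term whose absolute integral tends to zero in probability. By Lemma 3, $\|Z_n\|<L-1$ with high probability when $L$ is large. The estimated curve then cannot leave the balls $\mathcal B_t$, so the approximation holds up to time $T$.

## 6 Theoretical comparison with earlier proofs

The process $Z_n$, the bias calculation and the change of variables that identifies the covariance are taken from Koltchinskii et al. (2007) and CS. A bound on the time that the curve spends in a small ball is implicit in those papers and explicit in Oh and Sakhanenko (2026, Corollary 2.1). Finite nets and continuation of a solution up to an exit time are standard devices. What is added here is their use at radius $L/r$, together with the height bound in (7) below. Three parts of the earlier argument then disappear.

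*Uniform convergence and consistency.* CS state uniform convergence of $D_n$ and $\nabla D_n$ without proof, and then apply Gronwall's inequality twice. Lemma 2 replaces this, and its supremum over $t$ stands outside the expectation. The quadratic remainder is handled by $r\int_0^T\mathbb E|D_n(x(s))|^2ds=O(h)$. This also closes a gap: Lemma 1 of CS bounds $\sup|D_n|^2$ only by $O_P(h)$, while their remainder must be $o_P(h^2)$.

*Products of four kernels.* The multiple integrals in the fourth moment are replaced by the inequality $\int|f|^4\le(\sup|f|)^3\int|f|$.

*A separate equicontinuity argument.* For an increment over time $\ell$, CS obtain the fourth moment bound $c(\ell^2+\ell/r^2)$, to which Kolmogorov's criterion does not apply. Arias-Castro and Qiao (2026, Sect. 3.3) meet the same bound. They chain on a grid and use a uniform estimate between grid points. Here the bound is $c\ell^2$ for every $\ell$.

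In high dimensions, uniform convergence of the gradient can in fact fail under (A1)–(A8). Let $d\ge6$, $m=1$ and $N=d_0$, with $\Sigma$ the identity and $K\in C^2(\mathbb R^d)$. Take i.i.d. symmetric, continuously distributed noise entries with tails of order $u^{-p}$, where $4<p<(d+3)/2$. Fix a ball in $G$. Among the observations in the concentric ball of half the radius, the largest $|\Gamma_j|$ has exact order $n^{1/p}$ in probability. Reversing the sign of that noise term preserves the law of the sample. It changes $\nabla\hat M_n$ at some point of the ball by an amount of order

$$n^{1/p}/(nh^{d+1})\asymp h^{2-(d+3)/p}\to\infty .$$

Hence the supremum of $|\nabla D_n|$ over the ball exceeds 1 with probability at least $1/2-o(1)$. Theorem 1 still holds in this example.

## 7 Discussion and conclusion

The limit theorem follows from the moment inequality (3), a Taylor expansion and two textbook limit criteria. The covariance can also be shortened. Multiplying a matrix by a positive number does not change its leading eigenvector, so $J(t)M(x(t))=0$. Thus $S$ may be replaced by $\Sigma_\Gamma$ in $C(t_1,t_2)$. Chang et al. (2026) and Oh and Sakhanenko (2026) note related cancellations in vector field models.

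The proof of Lemma 2 uses $\beta>0$, as required by (A8). It does not cover the case $\beta=0$, which those two papers allow in their settings. Kernels with jumps, kernels with unbounded support and fixed designs are not treated.

## Appendix: Proofs

Throughout, $n$ is large, so every function to which (3) is applied vanishes outside $Q$. The constant $c$ may change from line to line. It may depend on the model and on $L$, but not on $n$, on time variables or on $\varepsilon$. Let $K$ vanish outside the ball of radius $R$ about the origin. By (A8),

$$rh^2\to\sqrt\beta>0,\qquad (nh^d)^{-1}=O(h^3).$$

### Proof of Lemma 1

We have $\mathbb E\hat M_n(y)=\int K(z)M(y-hz)\,dz$. Taylor's formula, (A7) and the uniform continuity of $\nabla^2M$ on $Q$ give the first claim. In particular $\mathbb ED_n(y)=O(h^2)$. Similarly,

$$\mathbb E\nabla D_n(y)=\int K(z)[\nabla M(y-hz)-\nabla M(y)]\,dz=O(h).$$

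By independence and (3), the entries of $\hat M_n(y)$ have variance at most $cn^{-1}\int K_h^2=O(h^3)$. Those of $\nabla\hat M_n(y)$ have variance at most $cn^{-1}\int|\nabla K_h|^2=O(h)$. ∎

### Proof of Lemma 2

Fix $\varepsilon>0$. Choose nonrandom points $y_1,\dots,y_k\in\mathcal B_t$ so that every point of $\mathcal B_t$ is within $\varepsilon/r$ of one of them. By scaling, $k$ can be taken to depend only on $d$, $L$ and $\varepsilon$. Then

$$g_n(t)\le\sum_{i=1}^k|\nabla D_n(y_i)|+\frac\varepsilon r\sup_{\mathcal B_t}|\nabla^2D_n| . \tag{5}$$

Since $L/r\le h$, the triangle inequality gives

$$\sup_{\mathcal B_t}|\nabla^2D_n|\le c+\frac c{nh^{d+2}}\sum_{j=1}^n|W_j|\,\mathbf 1\{|X_j-x(t)|\le(R+1)h\}.$$

By (3) with $p=1$, the right side has mean at most $ch^{-2}\le cr$. Lemma 1 now yields

$$\sup_{t\in[0,T]}\mathbb Eg_n(t)\le ck\sqrt h+c\varepsilon . \tag{6}$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

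### Proof of Lemma 3

Lemma 1 gives $\mathbb EZ_n\to\mu_\beta$ uniformly. Put

$$F(s)=U(0,s)J(s),\qquad f_t(y)=\int_0^tK_h(x(s)-y)F(s)\,ds .$$

Since $U(t,s)=U(t,0)U(0,s)$, we have $Z_n(t)-\mathbb EZ_n(t)=U(t,0)\zeta_n(t)$, where

$$\zeta_n(t)=\frac rn\sum_{j=1}^n\big(f_t(X_j)W_j-\mathbb E[f_t(X_j)W_j]\big).$$

It remains to find the weak limit of $\zeta_n$.

**Step 1:** *Increments.* Split $[0,T]$ into finitely many intervals on each of which $x'$ oscillates by at most $1/2$. On each of them $|x(s)-x(u)|\ge|s-u|/2$, because $|x'|=1$. So the curve spends time at most $ch$ in any ball of radius $Rh$. For $f=f_t-f_u$ and $\ell=|t-u|$, it follows that

$$\int|f|\le c\ell,\qquad \sup|f|\le ch^{-d}\min(h,\ell). \tag{7}$$

Let $\eta_1,\dots,\eta_n$ be the i.i.d. centered summands of $\zeta_n(t)-\zeta_n(u)$. By (3), (7) and the inequality $\min(h,\ell)^3\le h^2\ell$,

$$n\mathbb E|\eta_1|^2\le c\,\frac{r^2}n\,h^{1-d}\ell=c\ell,\qquad n\mathbb E|\eta_1|^4\le c\,\frac{r^4}{n^3}\,h^{2-3d}\ell^2=\frac{c\ell^2}{nh^d}.$$

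The second bound, with $u=0$, gives Lyapunov's condition at any finite set of times. Together the two bounds give

$$\mathbb E|\zeta_n(t)-\zeta_n(u)|^4\le3\big(n\mathbb E|\eta_1|^2\big)^2+n\mathbb E|\eta_1|^4\le c\ell^2,$$

so $\zeta_n$ is tight.

**Step 2:** *Covariance.* Let $t_1\le t_2$. The means $\mathbb E[f_t(X_1)W_1]$ are bounded by (3) and (7). Hence, up to a term $O(h^{d-1})$, the matrix $\operatorname{Cov}(\zeta_n(t_1),\zeta_n(t_2))$ equals

$$h^{d-1}\int f_{t_1}Sf_{t_2}^*\,dy=\int_0^{t_1}\!\!\int K(z)F(s)S(x(s)-hz)\big[h^{d-1}f_{t_2}(x(s)-hz)\big]^*dz\,ds .$$

The bracket is uniformly bounded by (7). After a change of variable it equals

$$\int_{-s/h}^{(t_2-s)/h}K\Big(z+\frac{x(s+h\tau)-x(s)}h\Big)F(s+h\tau)\,d\tau .$$

Fix $z$, and fix $s\in(0,t_1)$ with $x(s)\notin\{x(0),x(T)\}$. By (A3), this excludes at most two values of $s$. The quotient $|x(u)-x(s)|/|u-s|$ extends to a continuous positive function of $u\in[0,T]$, so it is bounded away from zero. The last integrand therefore vanishes outside a bounded range of $\tau$ that does not depend on $n$, and the bracket tends to $F(s)\int_{\mathbb R}K(z+\tau x'(s))\,d\tau$. By dominated convergence,

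$$\operatorname{Cov}(\zeta_n(t_1),\zeta_n(t_2))\to\int_0^{t_1}\psi(x'(s))F(s)S(x(s))F(s)^*\,ds .$$

By Step 1, $\zeta_n$ converges weakly to the centered Gaussian process with this covariance. Multiplying by $U(t,0)$ and adding the mean gives $\mathcal G$. ∎

### Proof of Theorem 1

Fix $L>1$ and set

$$\delta_n=\frac1r+|D_n(a)|+g_n(0)+\int_0^T\big(g_n(s)+r|D_n(x(s))|^2\big)\,ds .$$

Since $rh^3\to0$, Lemmas 1 and 2 give $\mathbb E\delta_n\to0$.

**Step 1:** *The equation inside the tube.* Let $t\in[0,T]$ and $|e|<L/r$. Move from $a$ to $a+e$ along a segment, and then along the unit speed path $s\mapsto x(s)+e\in\mathcal B_s$. This gives

$$|D_n(x(t)+e)|\le|D_n(a)|+\frac Lr\,g_n(0)+\int_0^tg_n(s)\,ds\le\delta_n . \tag{8}$$

Thus $\Delta:=\hat M_n(x(t)+e)-M(x(t))$ satisfies $|\Delta|\le c\delta_n$. Work on the event, of probability tending to one, where $\delta_n\le1$ and this bound is less than $\rho$. Then (4) applies for all such $t$ and $e$.

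The mean value inequality for $D_n$ and Taylor's formula for $M$ give

$$\Delta=D_n(x(t))+\nabla M(x(t))e+\theta,\qquad |\theta|\le c\Big(\frac{g_n(t)}r+\frac1{r^2}\Big).$$

By (8) we also have $|\theta|\le c$, so $|\theta|^2\le c|\theta|$. Substituting in (4), we obtain

$$r\big|v(\hat M_n(x(t)+e))-x'(t)-A(t)e-J(t)D_n(x(t))\big|\le c\Big(g_n(t)+r|D_n(x(t))|^2+\frac1r\Big). \tag{9}$$

The integral of the right side over $[0,T]$ is at most $c\delta_n$.

**Step 2:** *The curve stays in the tube.* On the tube $\{(t,y):y\in\mathcal B_t\}$, orient $v(\hat M_n(y))$ as in (4). This field has unit length, is continuous, and is locally Lipschitz in $y$. It is never orthogonal to $x'(t)$, so its orientation agrees with the continuous choice of sign in (2). Therefore (2) has a unique solution up to time $T$ or up to the first time at which $r|\hat X_n(t)-x(t)|=L$, whichever comes first.

Until then, (9) with $e=\hat X_n(t)-x(t)$ shows that $w=r(\hat X_n-x)-Z_n$ satisfies

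$$w'=Aw+R_n,\qquad w(0)=0,$$

where $|R_n(t)|$ is at most the right side of (9). Consequently

$$|w(t)|=\Big|\int_0^tU(t,s)R_n(s)\,ds\Big|\le c\delta_n . \tag{10}$$

If $\|Z_n\|<L-1$ and $c\delta_n<1$, then (10) prevents $r|\hat X_n-x|$ from reaching $L$. In that case the solution exists on all of $[0,T]$, and (10) holds there. By Lemma 3, for every $\varepsilon>0$,

$$\limsup_{n\to\infty}\mathbb P\big(\text{(2) has no solution on }[0,T]\ \text{ or }\ \|r(\hat X_n-x)-Z_n\|>\varepsilon\big)\le\mathbb P(\|\mathcal G\|\ge L-1).$$

The left side does not depend on $L$, so letting $L\to\infty$ shows that it is zero. The theorem follows from Lemma 3 and Slutsky's lemma. ∎

### Kernels that are smooth only on their support

This part is not needed when $K\in C^2(\mathbb R^d)$. Suppose that the continuous kernel $K\ge0$ is only known to be $C^2$, with bounded second derivatives, on $\{K>0\}$.

For a large constant $\kappa$, the function $\varphi(z)=K(z)+\kappa|z|^2$ has a local supporting hyperplane at every point. Where $K>0$ this follows from Taylor's formula, and where $K=0$ it follows from $K\ge0$. Hence $\varphi$ is convex. Indeed, if $\varphi$ rose above a chord, it would have no local support at the first point where the excess is largest. In particular, $K$ is Lipschitz.

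With suprema of gradients read as essential suprema, everything above remains valid except the use of $\nabla^2D_n$ in (5). So only (6) needs a new proof. Let $\gamma=\varepsilon/(rh)$, which tends to zero, and put

$$\omega(z)=\operatorname*{ess\,sup}_{|u|\le\gamma}|\nabla K(z+u)-\nabla K(z)| .$$

This function is defined almost everywhere, is bounded by a constant, and vanishes outside a fixed ball.

At a point $z$ where $K$ is differentiable, $q(u)=\varphi(z+u)-\varphi(z)-\nabla\varphi(z)^*u$ is convex and nonnegative. For almost every $|u|\le\gamma$, convexity bounds $\gamma|\nabla q(u)|$ by the maximum of $q$ on $[-2\gamma,2\gamma]^d$. That maximum is at most the sum of $q$ over the vertices, and the linear terms cancel in this sum. Therefore

$$\gamma\,\omega(z)\le\sum_{\sigma\in\{-1,1\}^d}[K(z+2\gamma\sigma)-K(z)]+c\gamma^2 .$$

Each difference integrates to zero over a large fixed ball, so $\int\omega\le c\gamma$.

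In place of (5) we now have, almost surely,

$$g_n(t)\le\sum_{i=1}^k|\nabla D_n(y_i)|+\max_{i\le k}V_i+\frac{c\varepsilon}r,\qquad V_i=\frac1{nh^{d+1}}\sum_{j=1}^n\omega\Big(\frac{y_i-X_j}h\Big)|W_j| .$$

By (3), $\mathbb EV_i\le c\gamma/h\le c\varepsilon$ and $\operatorname{Var}V_i\le c/(nh^{d+2})\le ch$. Thus $\mathbb E\max_iV_i\le c\varepsilon+ck\sqrt h$, and (6) follows. ∎
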